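# How Weak Can the Consensus Be? Exact Gain Conditions for Random Inverse Problems Over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus+innovations algorithm for random inverse problems over graphs has an innovation gain $a(k)$ and a consensus gain $b(k)$. Its excitation-based convergence theory in Hilbert spaces requires the two to be asymptotically equal. We ask how much smaller $b(k)$ may be. Suppose that the conditional Gram operators, summed over the nodes, stay comparable to a strictly positive operator $R$. For every $R$, every connected graph and every pair of monotone Robbins–Monro gains, we prove that the algorithm is mean square and almost surely strongly consistent for all such data if and only if an explicit series diverges. The series depends only on the gains and the spectrum of $R$. If it converges, the algorithm fails on noise-free data whose total Gram operator equals $R$ at every instant. For example, if the eigenvalues of $R$ decay polynomially or exponentially and $a(k)\asymp k^{-\alpha}$ with $1/2<\alpha<1$, then $b(k)\asymp a(k)/\ln^{\gamma}k$ is admissible exactly when $\gamma\le 2$. We show that this restriction is caused by information moving between the nodes, and we apply the results to learning in reproducing kernel Hilbert spaces (RKHS).

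## 1. Introduction

In an inverse problem over a graph, several sensors observe one unknown element of a Hilbert space through different forward operators. The share of the information held by each sensor often changes with time. For example, mobile sensors may jointly cover a region at all times while exchanging the parts they patrol. A fusion center would not notice such exchanges. A decentralized algorithm has to compensate for them by communication, and the weight it gives to communication is the consensus gain.

In finite dimensions, the choice of gains has been studied extensively. Kar *et al.* ([2]) introduced the consensus+innovations estimators, and Kar and Moura ([3]) treated gains for which the consensus term dominates. Bianchi *et al.* ([4]) gave sufficient conditions for distributed stochastic approximation with a vanishing communication rate. Non-stationary observation matrices were handled under persistence of excitation conditions in [5], [6] and, in continuous time, in [7]. These excitation conditions involve a positive smallest eigenvalue, which an ill-posed problem does not have.

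In infinite dimensions, Ying and Pontil ([8]) analyzed centralized online learning in RKHS with i.i.d. data. Chen *et al.* ([9]) treated a centralized regularized algorithm with slowly varying data. The work closest to ours is that of Zhang *et al.* ([1]), who formulated random inverse problems over graphs. They proved strong consistency when the conditional Gram operator of *each* node converges to a fixed operator with square-summable errors, and the limits have a strictly positive sum. Their proof uses the gain condition $|b(k)-a(k)|=O(a^2(k)+b^2(k))$. Their simulations, however, take $b(k)/a(k)\to0$ at a polynomial rate and still show convergence. This raises two questions, which to our knowledge have not been considered.

- Which pairs of gains guarantee consistency when the network as a whole is steadily excited?
- Does the answer depend on how ill-posed the problem is, or on how the information is shared among the nodes?

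Theorem 3.1 answers the first question by a necessary and sufficient condition. The condition is void for well-posed problems. For eigenvalues that decay polynomially or exponentially, and $b(k)=O(a(k))$, it becomes
$$\sum_{k\ge1}\frac{b(k)}{\sqrt{A(k)B(k)}}=\infty,\qquad A(k):=\sum_{j<k}a(j),\quad B(k):=\sum_{j<k}b(j). \tag{1}$$
Large gaps in the spectrum, as in the backward heat equation, permit weaker consensus. Theorem 3.2 shows that if each node keeps its own share of the information, up to constant factors, then any gains with a monotone ratio are admissible. Each of these theorems contains Theorem 3.2 of [1] under the gain condition above, and the second covers the settings simulated there.

Our counterexamples turn the error through a right angle with little loss, and repeat this along an orthonormal sequence. We borrow this plan from the theory of products of projections and positive contractions; see Hundal ([10]), Paszkiewicz ([11]), Kopecká and Müller ([12]), and Ando *et al.* ([13, Proposition 2.1]). The new task is to perform the turns with prescribed gains and a constant total Gram operator, at a cost that matches a lower bound valid for all data. The duality argument for Theorem 3.2 is a discrete relative of Lions' energy lemma in homogeneous spaces (see [14]).

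Section 2 states the problem, Section 3 gives the main results, and Section 4 treats RKHS. Sections 5 and 6 contain examples and conclusions. Theorems and corollaries are proved in Appendix A, and lemmas in Appendix B.

*Notation.* The spaces $\mathscr X\neq\{0\}$ and $\mathscr Y_i$ are real separable Hilbert spaces, and all operators are bounded. We write $R>0$ if $R$ is self-adjoint and $\langle Rx,x\rangle>0$ for all $x\ne0$. The spectrum of $R$ is $\operatorname{sp}(R)$, and $\mathbf 1\otimes x=(x,\dots,x)\in\mathscr X^N$. For random elements, $\langle x,y\rangle_2=\mathbb E\langle x,y\rangle$ and $\|x\|_2^2=\mathbb E\|x\|^2$. The letter $C$ denotes constants that may change from line to line, and $\asymp$ denotes comparability up to constants.

## 2. Online Learning for Random Inverse Problems over Graphs

### 2.1 Model and Algorithm

Fix a connected undirected graph with $N\ge2$ nodes, weights $a_{ij}\ge 0$ and Laplacian matrix $\mathcal L$. Node $i$ observes
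$$y_i(k)=H_i(k)f_0+v_i(k),\qquad k\ge0,$$
where $f_0\in\mathscr X$ is unknown and $H_i(k):\mathscr X\to\mathscr Y_i$ is a random operator. Starting from deterministic initial values, the algorithm of [1] is
$$f_i(k+1)=f_i(k)+a(k)H_i^*(k)\big(y_i(k)-H_i(k)f_i(k)\big)+b(k)\sum_{j}a_{ij}\big(f_j(k)-f_i(k)\big). \tag{2}$$
Put $L=\mathcal L\otimes I$, $M(k)=\operatorname{diag}\{H_i^*(k)H_i(k)\}$ and $w(k)=(H_i^*(k)v_i(k))_{i}$. The error $e(k)=(f_i(k)-f_0)_i$ satisfies
$$e(k+1)=(I-D(k))e(k)+a(k)w(k),\qquad D(k):=a(k)M(k)+b(k)L\ge0. \tag{3}$$
We call the algorithm *consistent* if $\|e(k)\|\to0$ in mean square and almost surely, for every $f_0$ and all initial values.

**Assumption 2.1.** There is a filtration $\{\mathcal F(k),k\ge-1\}$ such that $v_i(k)$ and all $H_i(k)x$, $x\in\mathscr X$, are $\mathcal F(k)$-measurable. Moreover, for some constant $\rho$,
$$\mathbb E[\|M(k)\|^2\mid\mathcal F(k-1)]\le\rho^2,\qquad \mathbb E[w(k)\mid\mathcal F(k-1)]=0\quad\text{a.s.},\qquad \sup_k\|w(k)\|_2<\infty .$$

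**Condition 2.1.** The gains are deterministic, positive and nonincreasing, $\sum_k a(k)=\sum_k b(k)=\infty$, and $\sum_k(a^2(k)+b^2(k))<\infty$.

Condition 2.1 is in force throughout. It imposes no relation between the two gains.

### 2.2 Joint and Nodewise Excitation

For an integer $h\ge1$, define an operator on $L^2(\Omega,\mathcal F(lh-1);\mathscr X)$ by
$$G_i(l)x=\sum_{k=lh}^{(l+1)h-1}\mathbb E[H_i^*(k)H_i(k)x\mid\mathcal F(lh-1)].$$
Under Assumption 2.1 it is self-adjoint and $0\le G_i(l)\le h\rho I$. Deterministic operators on $\mathscr X$ act pointwise on this space.

For a sequence $Z(l)$ of operators on these spaces and a deterministic $R\ge0$, write $Z\simeq R$ if there are $c_1,c_2>0$ and $\epsilon_l\ge0$ such that
$$c_1R-\epsilon_lI\le Z(l)\le c_2R+\epsilon_lI\quad(l\ge0),\qquad \sum_l a(lh)\epsilon_l<\infty. \tag{4}$$

**Definition 2.1.** Let $R>0$. The data are *jointly $R$-exciting* if $\sum_iG_i\simeq R$ for some $h$. They are *nodewise exciting* if, for some $h$, there are $R_i\ge0$ with $\sum_iR_i>0$ and $G_i\simeq R_i$ for every $i$.

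**Remark 2.1.** The excitation condition of [1] requires $\sum_l\|(G_i(l)-R_i)x_l\|_2^2<\infty$ for all $L_2$-bounded adapted sequences $x_l$. Choosing unit vectors that nearly attain the operator norms gives $\sum_l\|G_i(l)-R_i\|^2<\infty$. It therefore implies nodewise excitation with $c_1=c_2=1$, and hence joint excitation with $R=\sum_iR_i$. The noise and moment hypotheses of [1, Theorem 3.2] imply Assumption 2.1.

## 3. Convergence Analysis

We divide time into rounds. Let $\tau_0=0$, and let $\tau_m$ be the least $k$ such that
$$A(k)-A(\tau_{m-1})\ge1\quad\text{and}\quad B(k)-B(\tau_{m-1})\ge1 .$$
The $m$-th *round* is the integer interval $[\tau_{m-1},\tau_m)$. By minimality,
$$\min\{A(\tau_m)-A(\tau_{m-1}),\,B(\tau_m)-B(\tau_{m-1})\}\le1+a(0)+b(0). \tag{5}$$
Let $T_m=A(\tau_m)$ be the innovation gain spent in the first $m$ rounds.

For $R>0$, let $s_1>s_2>\cdots$ list the numbers $s\in\{2^j:j\in\mathbb Z\}$ for which $(s/2,s]$ meets $\operatorname{sp}(R)$. We call them the *scales* of $R$. Since $0$ is not an eigenvalue, the list is finite exactly when $R$ has a bounded inverse. In that case put $S(R)=\infty$. Otherwise put
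$$S(R)=\sum_{n\ge1}\ \min_{m\ge1}\left\{s_nm+\frac1{s_{n+1}T_m}\right\}. \tag{6}$$

### 3.1 Dissipation and Transport of the Estimation Error

Write $e_l=e(lh)$, $\bar a_l=a(lh)$, $\bar b_l=b(lh)$ and $G(l)=\operatorname{diag}\{G_i(l)\}$. Let $x_l$ be the average of the $N$ components of $e_l$, and put
$$d_l=\|e_l-\mathbf 1\otimes x_l\|_2,\qquad g_l=\langle G(l)e_l,e_l\rangle_2^{1/2}.$$

**Lemma 3.1.** *Under Assumption 2.1, $\|e(k)\|$ converges a.s. and $\|e(k)\|_2$ has a finite limit. Furthermore,*
$$e_{l+1}=(I-h\bar b_lL)e_l-\bar a_lG(l)e_l+\mu_l+\nu_l, \tag{7}$$
*where $\{\mu_l,\mathcal F((l+1)h-1)\}$ is a martingale difference sequence and*
$$\sum_l\left(\bar a_lg_l^2+\bar b_ld_l^2+\|\mu_l\|_2^2+\|\nu_l\|_2\right)<\infty. \tag{8}$$

The weights of $g_l^2$ and $d_l^2$ in (8) are unrelated. The next lemma finds instants at which the disagreement and the observed part of the average error are small together.

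**Lemma 3.2.** *Suppose also that the data are jointly $R$-exciting. For all large $m$ there is an index $l_m$ with $\tau_{m-2}\le l_mh<\tau_m$, such that*
$$\sum_m\left(d_{l_m}^2+\|R^{1/2}x_{l_m}\|_2^2\right)<\infty .$$

We next construct forward operators with a constant total Gram operator. Fix nonzero numbers $\sigma_1,\dots,\sigma_N$ with $\sum_i\sigma_i=0$ and $\sum_i\sigma_i^2=N$. For orthonormal $\psi,u\in\mathscr X$, define
$$U_i(\psi,u)x=x-\langle x,\psi\rangle(\psi+\sigma_iu).$$
If $y\perp\psi$, then $U_i(y+t\psi)=y-\sigma_itu$, and the squared norms of these vectors add up to $N(\|y\|^2+t^2)$. Hence
$$\sum_iU_i^*(\psi,u)U_i(\psi,u)=NI. \tag{9}$$
Write $\Phi(k'',k')=(I-D(k''-1))\cdots(I-D(k'))$.

**Lemma 3.3.** *Let $0<\lambda_*\le\Lambda$, and choose $k_*$ with $a(k_*)N\Lambda^2+b(k_*)\|\mathcal L\|\le1$. Let $0\le Q\le\Lambda I$ have orthonormal eigenvectors $\psi,\varphi,\varphi'$ with eigenvalues $\lambda_*,\lambda,\lambda'$, where $\lambda\ge\lambda'>0$. Let $k_*\le k'<k''$, suppose that $[k',k'')$ meets at most $m$ rounds, and put $\ell=A(k'')-A(k')$.*

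*Then there are unit vectors $u_k\in\operatorname{span}\{\varphi,\varphi'\}$ such that, for $H_i(k)=U_i(\psi,u_k)Q$,*
$$\|\Phi(k'',k')(\mathbf 1\otimes\varphi)-\mathbf 1\otimes\varphi'\|\le C\left(\lambda+\lambda^2m+\frac1{\lambda'^2\ell}\right). \tag{10}$$
*The constant depends only on the graph, the $\sigma_i$, $a(0)$, $b(0)$, $\lambda_*$ and $\Lambda$.*

**Remark 3.1.** In this construction the nodes share a large error and disagree slightly in the well observed direction $\psi$. At each node, the disagreement almost cancels the effect of the shared error on the measurement. The consensus term keeps removing the disagreement, at a cost of order $\lambda^2$ per round. Meanwhile, turning $u_k$ drags the shared error to the less observed direction $\varphi'$, at a cost of order $1/(\lambda'^2\ell)$. These are the two terms in (6).

### 3.2 Exact Conditions on the Gains

**Theorem 3.1.** *For every $R>0$, the following statements are equivalent.*

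1. *$S(R)=\infty$.*
2. *Algorithm (2) is consistent for all jointly $R$-exciting data satisfying Assumption 2.1.*
3. *Algorithm (2) is consistent for all deterministic noise-free data with $\sum_iH_i^*(k)H_i(k)=R$ for every $k$.*

*Moreover, if $S(R)<\infty$, then for every $\varepsilon\in(0,1)$ there are data as in statement 3 and a unit vector $f_0$ such that, from $f_i(0)=0$,*
$$\lim_{k\to\infty}\frac1N\sum_{i=1}^N\|f_i(k)-f_0\|^2\ge1-\varepsilon. \tag{11}$$
*In this example, each $H_i(k)-(R/N)^{1/2}$ has rank at most one.*

**Remark 3.2.** On the data in statement 3, the centralized gradient algorithm multiplies its error by $\prod_{j<k}(I-a(j)R)$, which tends to zero strongly. Thus (11) is an effect of decentralization. The criterion is the same for all connected graphs, including the complete graph.

For common spectra, the criterion reduces to a condition on the gains alone:
$$\sum_{m\ge1}\frac1{\sqrt{mT_m}}=\infty. \tag{12}$$

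**Corollary 3.1.**

*I. Condition (12) implies $S(R)=\infty$ for every $R>0$. If $R$ has infinitely many scales and $\sup_ns_n/s_{n+1}<\infty$, then (12) is equivalent to $S(R)=\infty$.*

*II. If $a(k)=O(b(k))$, then (12) holds. If $b(k)=O(a(k))$, then (12) is equivalent to (1).*

The hypothesis in part I holds for every compact $R>0$ of infinite rank whose consecutive eigenvalues have bounded ratios.

When information does not move between the nodes, much weaker consensus is enough.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and the data are nodewise exciting. Then algorithm (2) is consistent if*
$$\sum_{k\ge1}\min\left\{\frac{a(k)}{A(k)},\frac{b(k)}{B(k)}\right\}=\infty. \tag{13}$$
*In particular, it is consistent whenever $a(k)/b(k)$ is monotone.*

## 4. Decentralized Online Learning in RKHS

Let $K$ be a bounded continuous positive definite kernel on a closed set $\mathcal Z\subset\mathbb R^d$, with RKHS $\mathscr H_K$ and $K_z=K(z,\cdot)$. Given random inputs $z_i(k)$, take $\mathscr X=\mathscr H_K$ and $H_i(k)f=f(z_i(k))$. Then (2) is the decentralized kernel least mean square algorithm.

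For a probability measure $\varrho$ with support $\mathcal Z$, put $L_K=\int K_z\otimes K_z\,d\varrho$. Since $\langle L_Kf,f\rangle=\int f^2d\varrho$ and $f$ is continuous, $L_K>0$.

**Theorem 4.1.**

*I. Suppose that the inputs are adapted and Assumption 2.1 holds. Suppose also that there are $h\ge1$ and $c_1,c_2>0$ such that, for all $l$ and all Borel sets $E$,*
$$c_1\varrho(E)\le\sum_{i=1}^N\sum_{k=lh}^{(l+1)h-1}\mathbb P\big(z_i(k)\in E\mid\mathcal F(lh-1)\big)\le c_2\varrho(E)\quad\text{a.s.} \tag{14}$$
*If $S(L_K)=\infty$, and in particular if (12) holds, then the algorithm is consistent in $\mathscr H_K$.*

*II. For every summable sequence $r_0\ge r_1\ge\cdots>0$, there are a compact $\mathcal Z\subset\mathbb R^2$, a kernel $K$ and a measure $\varrho$ such that $L_K$ has eigenvalues $r_j$ and the following holds. Whenever $S(L_K)<\infty$, there are $f_0\in\mathscr H_K$ and temporally independent noise-free data with*
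$$\frac1N\sum_i\mathbb E[K_{z_i(k)}\otimes K_{z_i(k)}]=L_K\quad\text{for all }k,$$
*for which the error from zero initial values does not tend to zero in probability.*

**Remark 4.1.** Condition (14) concerns only the pooled inputs. The regions sampled by the individual nodes may change arbitrarily fast, and no input distribution has to converge.

## 5. Examples

**Corollary 5.1.** *Let $a(k)=(k+1)^{-\alpha}$ with $1/2<\alpha<1$, and let $1/2<\beta\le1$ and $\gamma>0$. The equivalent statements of Theorem 3.1 hold exactly for the following parameters.*

| $b(k)$ | $R$ boundedly invertible | Eigenvalues $n^{-p}$ or $e^{-pn}$, $p>0$ | Eigenvalues $e^{-n^2}$ |
|---|---|---|---|
| $a(k)/\ln^\gamma(k+3)$ | all $\gamma$ | $\gamma\le2$ | all $\gamma$ |
| $a(k)e^{-\gamma\sqrt{\ln(k+1)}}$ | all $\gamma$ | no $\gamma$ | $\gamma\le2\sqrt{1-\alpha}$ |
| $(k+1)^{-\beta}$ | all $\beta$ | $\beta\le\alpha$ | $\beta\le\alpha$ |

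The last column corresponds to the backward heat equation on an interval. This more severely ill-posed problem tolerates weaker consensus, because its spectral gaps make the error harder to transport.

Under nodewise excitation, Theorem 3.2 gives consistency for every gain in the table. The simulations in [1, Section 5] use $(\alpha,\beta)=(0.6,1)$ and $(0.8,0.9)$. Their inputs are independent, with laws within $O(1/k)$ of a fixed uniform law in total variation, so they are nodewise exciting. Theorem 3.2 therefore proves the consistency of (2) in those settings, although both pairs of gains violate (1).

## 6. Conclusions

We have determined exactly which monotone Robbins–Monro gains make the consensus+innovations algorithm consistent under joint excitation. For ill-posed problems, a consensus gain below the threshold can leave almost all of the initial error in place, even with exact measurements and a constant total Gram operator.

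Three questions remain open. (i) Condition (13) is proved only to be sufficient under nodewise excitation. (ii) Theorem 4.1.II uses a specially built kernel and fixes the pooled covariance. The threshold for a given kernel and a fixed pooled distribution may be different. (iii) Directed graphs and communication noises are not covered.

## Appendix A. Proofs of Theorems and Corollaries

Under either excitation condition, (4), (8) and the Cauchy–Schwarz inequality give
$$\Theta(l):=\sum_{j\ge l}\left(\bar a_jg_j\sqrt{\epsilon_j}+\|\nu_j\|_2\right)+\Big(\sum_{j\ge l}\|\mu_j\|_2^2\Big)^{1/2}\longrightarrow0. \tag{A.1}$$
By Lemma 3.1 and Fatou's lemma, consistency follows once $\lim_k\|e(k)\|_2=0$. We also use that any set of scales has sum at most twice its largest member.

### Proof of Theorem 3.1

Statement 2 clearly implies statement 3. We first show that an error which survives must cross every scale, and that this forces $S(R)<\infty$. We then construct such an error whenever $S(R)<\infty$.

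**Statement 1 implies statement 2.** Suppose that $\kappa:=N^{-1/2}\lim_k\|e(k)\|_2>0$. Take $l_m$ from Lemma 3.2 and put $p_m=\|R^{1/2}x_{l_m}\|_2$. Since $\|e_l\|_2^2=N\|x_l\|_2^2+d_l^2$, we have
$$\|x_{l_m}\|_2\to\kappa,\qquad\sum_mp_m^2<\infty .$$
In particular, $R$ has no bounded inverse.

Let $P_n$ be the spectral projection of $R$ for $[0,s_{n+1}]$. Then $P_n\to0$ strongly, and
$$RP_n\le s_{n+1}P_n,\qquad R\ge\tfrac12s_n(I-P_n). \tag{A.2}$$

Let $\xi_l$ be the average of the components of $G(l)e_l$, and put $y=P_n\xi_l$. This element is $\mathcal F(lh-1)$-measurable. The Cauchy–Schwarz inequality for the form of $G(l)$, together with (4) and (A.2), gives
$$N\|y\|_2^2=\langle G(l)e_l,\mathbf 1\otimes y\rangle_2\le g_l\,(c_2s_{n+1}+\epsilon_l)^{1/2}\|y\|_2 .$$
Averaging (7) over the nodes removes the Laplacian term. Hence, for $l\ge l_*$,
$$\|P_nx_l\|_2\le\|P_nx_{l_*}\|_2+\Theta(l_*)+\sqrt{c_2s_{n+1}}\sum_{j<l}\bar a_jg_j .$$

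Choose $l_*$ with $\Theta(l_*)\le\kappa/8$. Then choose $n_0$ with $\|P_nx_{l_*}\|_2\le\kappa/8$ for $n\ge n_0$. Finally, choose $m_0$ such that $l_m\ge l_*$ and $\|x_{l_m}\|_2^2\ge3\kappa^2/4$ for $m\ge m_0$.

Let $g(t)$ equal $g_l$ on $[\sum_{j<l}\bar a_j,\sum_{j\le l}\bar a_j)$, and put $F(t)=\int_0^tg$. By (8), $g\in L^2(0,\infty)$. As $\sum_{j<l_m}\bar a_j\le T_m$, we obtain
$$\|P_nx_{l_m}\|_2\le\kappa/4+\sqrt{c_2s_{n+1}}\,F(T_m),\qquad n\ge n_0,\ m\ge m_0. \tag{A.3}$$

For $n\ge n_0$, let $m_n$ be the least $m\ge m_0$ with $\|P_nx_{l_m}\|_2\ge\kappa/2$. It exists because $\|(I-P_n)x_{l_m}\|_2^2\le2p_m^2/s_n\to0$ as $m\to\infty$. If $m_0\le m<m_n$, then $\|(I-P_n)x_{l_m}\|_2^2\ge\kappa^2/2$, so (A.2) gives $s_n\le4p_m^2/\kappa^2$. Therefore
$$\sum_{n\ge n_0}s_n(m_n-m_0)=\sum_{m\ge m_0}\ \sum_{n\ge n_0:\,m_n>m}s_n\le\frac8{\kappa^2}\sum_{m\ge m_0}p_m^2<\infty. \tag{A.4}$$

By (A.3), $F(T_{m_n})\ge c/\sqrt{s_{n+1}}$, where $c=\kappa/(4\sqrt{c_2})$. Let $t_n\le T_{m_n}$ be the first time at which $F$ equals $c/\sqrt{s_{n+1}}$. The $t_n$ increase, and for $n>n_0$,
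$$\frac{(1-2^{-1/2})^2c^2}{s_{n+1}}\le\big(F(t_n)-F(t_{n-1})\big)^2\le T_{m_n}\int_{t_{n-1}}^{t_n}g^2 .$$
Thus $\sum_n1/(s_{n+1}T_{m_n})<\infty$. Together with (A.4) and $\sum_n s_n<\infty$, this gives $S(R)<\infty$, contrary to statement 1.

**If $S(R)<\infty$, then (11) holds, so statement 3 fails.**

*Step 1: the time intervals.* Let $m_n$ now attain the minimum in (6), and put $t_n=\inf_{j\ge n}(2/3)^{j-n}T_{m_j}$. Then $t_n\le T_{m_n}$ and $t_{n+1}\ge\frac32t_n$. Since $s_{n+1}\ge2^{j-n}s_{j+1}$ for $j\ge n$,
$$\sum_n\frac1{s_{n+1}t_n}\le\sum_n\sum_{j\ge n}\frac{(3/4)^{j-n}}{s_{j+1}T_{m_j}}<\infty. \tag{A.5}$$
In particular, $t_n>0$ and $t_n\to\infty$.

Put $Q=(R/N)^{1/2}$, and choose $\lambda_n\in\operatorname{sp}(Q)$ with $N\lambda_n^2\in(s_n/2,s_n]$. Take $k_*$ as in Lemma 3.3, with $\lambda_*=\lambda_1$ and $\Lambda=\|Q\|$.

Fix a large $n_0\ge2$ and put $k_{n_0-1}=k_*$. For $n\ge n_0$, let $k_n$ be the largest $k$ with $A(k)\le t_n$. Then $A(k_n)>t_n-a(0)$ and $k_n\le\tau_{m_n}$. If $n_0$ is large enough, each interval $[k_{n-1},k_n)$ with $n\ge n_0$ therefore meets at most $m_n$ rounds and satisfies
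$$t_n/4\le A(k_n)-A(k_{n-1})\le t_n .$$

*Step 2: the operators.* Choose a nonincreasing sequence $\zeta_n>0$, $n\ge2$, with $\zeta_nt_n\le2^{-n}$, such that the $\zeta_n$-neighborhoods of $\lambda_1,\lambda_n,\lambda_{n+1}$ are disjoint. Choose unit vectors $\psi_n$ and $\varphi_n$ in the spectral subspaces of $Q$ for the $\zeta_n$-neighborhoods of $\lambda_1$ and $\lambda_n$, respectively.

Define $Q_n$ by applying to $Q$ the function that maps each of the three neighborhoods to its center and is the identity elsewhere. Then $0\le Q_n\le\Lambda I$ and $\|Q_n-Q\|\le\zeta_n$. The vectors $\psi_n,\varphi_n,\varphi_{n+1}$ are orthonormal eigenvectors of $Q_n$, with eigenvalues $\lambda_1,\lambda_n,\lambda_{n+1}$. If $R$ is compact, we may simply use eigenvectors of $Q$ and take $Q_n=Q$.

Apply Lemma 3.3 to $Q_n$ on $[k_{n-1},k_n)$ to obtain vectors $u_k$. With $\mathscr Y_i=\mathscr X$, define
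$$H_i(k)=Q\quad(k<k_*),\qquad H_i(k)=U_i(\psi_n,u_k)Q\quad(k_{n-1}\le k<k_n).$$
By (9), $\sum_iH_i^*(k)H_i(k)=NQ^2=R$ for all $k$. Also, $H_i(k)-Q$ has rank at most one.

*Step 3: the trajectory.* For $k\ge k_*$, the factor $I-D(k)$ is a contraction, whether it is formed with $Q$ or with $Q_n$. The two versions differ by at most $Ca(k)\zeta_n$. Hence (10) gives
$$\|\Phi(k_n,k_{n-1})(\mathbf 1\otimes\varphi_n)-\mathbf 1\otimes\varphi_{n+1}\|\le\Delta_n:=C\left(\sqrt{s_n}+s_nm_n+\frac1{s_{n+1}t_n}+2^{-n}\right).$$
Here $C$ is independent of $n$ and $n_0$. By (6) and (A.5), $\sum_n\Delta_n<\infty$.

On vectors $\mathbf 1\otimes x$, the operator $\Phi(k_*,0)$ acts as a fixed polynomial in $Q^2$ with constant term $1$. It therefore moves $\mathbf 1\otimes\varphi_{n_0}$ by at most $C(\lambda_{n_0}+\zeta_{n_0})^2$.

Take $f_0=\varphi_{n_0}$ and $f_i(0)=0$. By contractivity and induction,
$$\|e(k_n)+\mathbf 1\otimes\varphi_{n+1}\|\le C(\lambda_{n_0}+\zeta_{n_0})^2+\sum_{j\ge n_0}\Delta_j,\qquad n\ge n_0 .$$
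For large $n_0$, the right side is at most $\varepsilon/2$. Since $\|e(k)\|$ is nonincreasing for $k\ge k_*$, (11) follows. ∎

### Proof of Corollary 3.1

I. Suppose that $S(R)<\infty$, and let $m_n$ attain the minimum in (6). Then $T_{m_n}\to\infty$, so $m_n\to\infty$ and the intervals $[m_n,m_{n+1})$ cover all large integers. Moreover,
$$\sum_{m_n\le m<m_{n+1}}\frac1{\sqrt{mT_m}}\le2\sqrt{\frac{m_{n+1}}{T_{m_n}}}\le s_{n+1}m_{n+1}+\frac1{s_{n+1}T_{m_n}} .$$
Summing over $n$ shows that (12) fails.

Conversely, suppose that (12) fails and that there are infinitely many scales, with $s_n\le Cs_{n+1}$. Let $m_n$ be the least $m$ with $mT_m\ge s_n^{-2}$. Then $1/(s_{n+1}T_{m_n})\le Cs_nm_n$. If $m<m_n$, then $s_n<(mT_m)^{-1/2}$, so
$$\sum_ns_n(m_n-1)=\sum_m\sum_{n:\,m_n>m}s_n\le2\sum_m(mT_m)^{-1/2}<\infty .$$
Hence $S(R)<\infty$.

II. If $a(k)=O(b(k))$, then (5) gives $T_m=O(m)$, which implies (12).

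If $b(k)=O(a(k))$, then (5) shows that the sum of $b(k)$ over each round lies in $[1,C]$. Thus $B(\tau_m)\asymp m$. The part of the series (1) over $[\tau_m,\tau_{m+1})$ then lies between constant multiples of $((m+1)T_{m+1})^{-1/2}$ and $(mT_m)^{-1/2}$. ∎

### Proof of Theorem 3.2

Put $\mathcal R=\operatorname{diag}\{R_i\}$ and $r_l=\|\mathcal R^{1/2}e_l\|_2$. We may use the same $c_1,c_2,\epsilon_l$ for all nodes. By (4) and (8), $\sum_l(\bar a_lr_l^2+\bar b_ld_l^2)<\infty$.

The terms of (13) are nonincreasing, so the series still diverges when restricted to the multiples of $h$. Hence there is a subsequence of indices $l$ along which
$$A(lh)r_l^2+B(lh)d_l^2\to0. \tag{A.6}$$

Along this subsequence, $(\mathcal R+L)e_l\to0$ in $L^2(\Omega;\mathscr X^N)$. The operator $\mathcal R+L$ is injective, because the graph is connected and $\sum_iR_i>0$. Being self-adjoint, it has dense range. Since $e_l$ is bounded, $e_l\to0$ weakly in $L^2(\Omega;\mathscr X^N)$ along the subsequence.

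For $j<l$, put $z=\mathbb E[e_l\mid\mathcal F(jh-1)]$. By (4) and Jensen's inequality,
$$|\langle G(j)e_j,e_l\rangle_2|=|\langle G(j)e_j,z\rangle_2|\le g_j\langle G(j)z,z\rangle_2^{1/2}\le Cg_j(r_l+\sqrt{\epsilon_j}).$$
Also, $|\langle Le_j,e_l\rangle_2|\le Cd_jd_l$. Sum the increments in (7) over $l_*\le j<l$ and take the inner product with $e_l$. By (8) and the Cauchy–Schwarz inequality,
$$\|e_l\|_2^2\le\langle e_{l_*},e_l\rangle_2+Cr_l\sqrt{A(lh)}+Cd_l\sqrt{B(lh)}+C\Theta(l_*).$$
Let $l\to\infty$ along the subsequence, and then let $l_*\to\infty$. By (A.6) and (A.1), $\lim_k\|e(k)\|_2=0$.

Finally, if $a(k)/b(k)$ is nondecreasing, then
$$\frac{a(k)}{A(k)}\ge\frac{b(k)}{B(k)}\ge\ln\frac{B(k+1)}{B(k)},$$
so (13) holds. The nonincreasing case is symmetric. ∎

### Proof of Theorem 4.1

I. Let $f\in L^2(\Omega,\mathcal F(lh-1);\mathscr H_K)$. Integrating $f^2$ against the regular conditional distributions in (14) gives
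$$c_1\langle L_Kf,f\rangle_2\le\sum_i\langle G_i(l)f,f\rangle_2\le c_2\langle L_Kf,f\rangle_2 .$$
Now apply Theorem 3.1 and Corollary 3.1.

II. Let $\mathcal Z=[-\sqrt{2N},\sqrt{2N}]\times\{-1,1\}^{\mathbb N}$, with the second factor embedded in $\mathbb R$ as a Cantor set. Define
$$K((t,\omega),(t',\omega'))=r_0tt'+\sum_{j\ge1}r_j\omega_j\omega_j' .$$
Under $\varrho$, let the coordinates be independent, let the $\omega_j$ be uniform signs, and let $t$ have mean $0$, variance $1$ and full support. The functions $\phi_0=\sqrt{r_0}\,t$ and $\phi_j=\sqrt{r_j}\,\omega_j$ form an orthonormal basis of $\mathscr H_K$, and $L_K\phi_j=r_j\phi_j$.

Statement 2 of Theorem 3.1 is unchanged when $R$ is multiplied by a positive constant. Hence $S(L_K)<\infty$ implies $S(NL_K)<\infty$. Carry out the construction in that theorem for $R=NL_K$, so that $Q=L_K^{1/2}$. Take $\psi_n=\phi_0$, and choose the $\varphi_n$ among the $\phi_j$, $j\ge1$. Each $u_k=\sum_{j\ge1}u_{k,j}\phi_j$ then has at most two nonzero coordinates.

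Draw the inputs independently over time, with law $\varrho$ for $k<k_*$. For $k\ge k_*$, draw a fresh sequence of uniform signs $\omega(k)$ and put
$$z_i(k)=\Big(-\sigma_i\sum_ju_{k,j}\omega_j(k),\ \omega(k)\Big)\in\mathcal Z .$$
For $f=\sum_j\hat f_j\phi_j$,
$$\mathbb E\big[f(z_i(k))^2\big]=\sum_{j\ge1}\big(\sqrt{r_j}\hat f_j-\sigma_i\sqrt{r_0}\hat f_0u_{k,j}\big)^2=\|U_i(\phi_0,u_k)Qf\|^2 .$$
Thus each node has the same mean Gram operator as in the deterministic example, and these operators average to $L_K$.

By temporal independence, $\mathbb Ee(k)$ equals the error in that example. Hence $\liminf_k\mathbb E\|e(k)\|>0$. By Lemma 3.1, $\|e(k)\|$ is bounded in $L^2$, so it cannot tend to zero in probability. ∎

### Proof of Corollary 5.1

For boundedly invertible $R$, $S(R)=\infty$ by definition. The case $\beta\le\alpha$ follows from Corollary 3.1.

In the first two rows, $b(k)/a(k)$ is slowly varying. Hence $A(k)\asymp ka(k)$ and $B(k)\asymp kb(k)$, and the terms of (1) are comparable to $k^{-1}\sqrt{b(k)/a(k)}$. In the third row with $\beta>\alpha$, the terms are $O(k^{-1-(\beta-\alpha)/2})$. Corollary 3.1 now gives the entries for polynomial and exponential decay.

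For the last column, $s_n\asymp e^{-n^2}$. Consider the second row, and put $\gamma'=\gamma/\sqrt{1-\alpha}$. From $B(\tau_m)\asymp m$ we get $\sqrt{\ln m}=\sqrt{(1-\alpha)\ln\tau_m}+O(1)$, and therefore
$$T_m\asymp m\,e^{\gamma'\sqrt{\ln m}} .$$
At $m=\lceil\exp(n^2+n-\gamma'n/2)\rceil$, both terms inside the minimum in (6) are comparable to $e^{(1-\gamma'/2)n}$. One term increases with $m$ and the other decreases, so the minimum has the same order. Thus $S(R)=\infty$ exactly when $\gamma'\le2$.

In the first row, $T_m\asymp m\ln^\gamma m$. In the third row with $\beta>\alpha$, $T_m\ge cm^{1+\delta}$ for some $c,\delta>0$. Since (6) is monotone in the sequence $T_m$, comparison with the cases $\gamma'=1$ and $\gamma'=3$ gives the remaining entries. ∎

## Appendix B. Proofs of Lemmas

### Proof of Lemma 3.1

Put $\vartheta(k)=a(k)+b(k)$. For $\mathcal F(k-1)$-measurable $z$, Assumption 2.1 gives $\mathbb E[\|D(k)z\|^2\mid\mathcal F(k-1)]\le C\vartheta^2(k)\|z\|^2$. Expanding (3) and using $D(k)\ge0$, we get
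$$\mathbb E[\|e(k+1)\|^2\mid\mathcal F(k-1)]\le(1+C\vartheta^2(k))\|e(k)\|^2+2a^2(k)\,\mathbb E[\|w(k)\|^2\mid\mathcal F(k-1)].$$

We use the Robbins–Siegmund theorem ([15]): if nonnegative adapted sequences satisfy $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+\alpha_k)V_k+\beta_k$ and $\sum_k(\alpha_k+\beta_k)<\infty$ a.s., then $V_k$ converges a.s. to a finite limit. Applying it to the inequality above, and to its expectation, proves the first assertion. It also follows that $\|e(k+1)-e(k)\|_2\le C\vartheta(k)$.

With sums over $lh\le k<(l+1)h$, equation (7) holds for
$$\mu_l=\sum_ka(k)w(k)+\bar a_l\Big(G(l)e_l-\sum_kM(k)e_l\Big),$$
$$\nu_l=\sum_k\Big[\big(\bar a_lM(k)+\bar b_lL-D(k)\big)e_l-D(k)\big(e(k)-e_l\big)\Big].$$
The $\mu_l$ are martingale differences with $\|\mu_l\|_2\le C\bar a_l$. By monotonicity of the gains,
$$\|\nu_l\|_2\le C\big(\vartheta(lh)-\vartheta(lh+h)+\vartheta^2(lh)\big),$$
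which is summable. Finally, (7) gives
$$2\bar a_lg_l^2+2h\bar b_l\langle Le_l,e_l\rangle_2=\|e_l\|_2^2-\|e_{l+1}\|_2^2+2\langle e_l,\nu_l\rangle_2+\|e_{l+1}-e_l\|_2^2 .$$
The right side has bounded partial sums. By connectivity, $\langle Le_l,e_l\rangle_2\ge cd_l^2$ for some $c>0$. This proves (8). ∎

### Proof of Lemma 3.2

Let $I_m=\{l:\tau_{m-1}\le lh<\tau_m\}$. The windows $[lh,(l+1)h)$ with $l\in I_m$ cover the $m$-th round, except for fewer than $h$ initial instants. The gains decrease to zero, so for large $m$,
$$\sum_{l\in I_m}\bar a_l\ge\frac1{2h},\qquad\sum_{l\in I_m}\bar b_l\ge\frac1{2h}. \tag{B.1}$$
By (4) and (8), the following numbers are summable:
$$E_m=\sum_{l\in I_{m-1}\cup I_m}\left(\bar a_lg_l^2+\bar a_l\epsilon_l+\bar b_ld_l^2+\|\mu_l\|_2^2+\|\nu_l\|_2\right).$$

By (B.1), some $l'\in I_{m-1}$ has $d_{l'}^2\le2hE_m$. Let $l''\ge l'$ be the least index with $\sum_{l=l'}^{l''}\bar a_l\ge1/(2h)$. Then $l''\in I_{m-1}\cup I_m$, and some $l_m\in[l',l'']$ has $g_{l_m}^2+\epsilon_{l_m}\le2hE_m$. By minimality of $l''$, we also have $\sum_{l'\le l<l_m}\bar a_l\le1$.

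Project (7) onto the orthogonal complement of $\{\mathbf 1\otimes x:x\in\mathscr X\}$, and iterate from $l'$ to $l_m$. For large $l$, the operators $I-h\bar b_lL$ are deterministic contractions that commute with this projection. The martingale terms therefore remain orthogonal. Using $\|G(l)e_l\|_2\le\sqrt{h\rho}\,g_l$, with sums over $l'\le l<l_m$, we obtain
$$d_{l_m}\le d_{l'}+\sqrt{h\rho}\sum_l\bar a_lg_l+\Big(\sum_l\|\mu_l\|_2^2\Big)^{1/2}+\sum_l\|\nu_l\|_2\le C\sqrt{E_m}.$$

For every $l$, the lower bound in (4) gives
$$c_1\|R^{1/2}x_l\|_2^2\le\langle G(l)(\mathbf 1\otimes x_l),\mathbf 1\otimes x_l\rangle_2+\epsilon_l\|x_l\|_2^2\le2g_l^2+2h\rho d_l^2+C\epsilon_l .$$
At $l=l_m$, the right side is at most $CE_m$. ∎

### Proof of Lemma 3.3

We construct an approximate trajectory from $\mathbf 1\otimes\varphi$ to $\mathbf 1\otimes\varphi'$ and add up its one-step defects. By (9), $\|M(k)\|\le N\Lambda^2$, so $I-D(k)$ is a contraction for $k\ge k_*$.

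Let $V=\operatorname{span}\{\varphi,\varphi'\}$, $\Gamma_i=\sigma_i\lambda_*$ and $\Gamma=\operatorname{diag}\{\Gamma_i\}$. Let $u\in V$ be a unit vector and $H_i=U_i(\psi,u)Q$. For $x\in V$ and $t\in\mathbb R$, we have $H_i(x+t\psi)=Qx-\Gamma_itu$, and hence
$$H_i^*H_i(x+t\psi)=Q(Qx-\Gamma_itu)+\Gamma_i\big(\Gamma_it-\langle Qx,u\rangle\big)\psi. \tag{B.2}$$

*Step 1: the shared component.* Put $\omega=\pi/(2\ell)$, $\eta=\omega/(\lambda\lambda')$ and $\theta_k=\omega(A(k)-A(k'))$. For $k'\le k\le k''$, define
$$x_k=\cos\theta_k\,\varphi+\sin\theta_k\,\varphi',\qquad p_k=Qx_k,\qquad q_k=\omega\Big(-\frac{\sin\theta_k}{\lambda}\varphi+\frac{\cos\theta_k}{\lambda'}\varphi'\Big).$$
Then $x_{k'}=\varphi$, $x_{k''}=\varphi'$, $p_k\perp q_k$ and $\|q_k\|=\eta\|p_k\|$. By Taylor's formula,
$$\|x_{k+1}-x_k-a(k)Qq_k\|\le a^2(k)\omega^2/2. \tag{B.3}$$

Choose $u_k=(p_k+q_k)/\|p_k+q_k\|$, and put $c_k=\langle p_k,u_k\rangle=\|p_k\|/\sqrt{1+\eta^2}$. Then
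$$p_k=(1+\eta^2)c_ku_k-q_k. \tag{B.4}$$
Since $\lambda\ge\lambda'$, the sequence $c_k$ is nonincreasing and lies in $[0,\lambda]$.

*Step 2: the disagreement.* Define $z_k\in\mathbb R^N$ by $z_{k'}=0$ and
$$z_{k+1}=W_kz_k+a(k)c_k\Gamma\mathbf 1,\qquad W_k=I-a(k)\Gamma^2-b(k)\mathcal L .$$
With $\chi=\min_i\Gamma_i^2>0$, we have $0\le W_k\le(1-\chi a(k))I$. Thus $\|z_{k+1}\|\le(1-\chi a(k))\|z_k\|+Ca(k)\lambda$, and induction gives $\|z_k\|\le C\lambda$.

Put $\delta_k=c_k\Gamma^{-1}\mathbf 1-z_k$. Then $\|\delta_k\|\le C\lambda$, and
$$\delta_{k+1}=W_k\delta_k+(c_{k+1}-c_k)\Gamma^{-1}\mathbf 1+b(k)c_k\mathcal L\Gamma^{-1}\mathbf 1 .$$
It follows that
$$\chi a(k)\|\delta_k\|\le\|\delta_k\|-\|\delta_{k+1}\|+C(c_k-c_{k+1})+C\lambda b(k).$$
Let $J$ be a subinterval of $[k',k'')$. We may either use $\|\delta_k\|\le C\lambda$ directly or sum the last inequality over $J$. This gives
$$\sum_{k\in J}a(k)\|\delta_k\|\le C\lambda\min\Big\{\sum_{k\in J}a(k),\ 1+\sum_{k\in J}b(k)\Big\}.$$
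By (5), the right side is at most $C\lambda$ when $J$ lies in one round. Therefore
$$\sum_{k'\le k<k''}a(k)\|\delta_k\|\le C\lambda m. \tag{B.5}$$

*Step 3: the defects.* Let $\tilde e_k\in\mathscr X^N$ have components $x_k+z_{k,i}\psi$. By (B.2), (B.4) and the recursion for $z_k$, the $i$-th component of $(I-D(k))\tilde e_k$ is
$$x_k+a(k)Qq_k-a(k)\big(\eta^2c_k+\Gamma_i\delta_{k,i}\big)Qu_k+z_{k+1,i}\psi .$$
Since $\|Qu_k\|\le\lambda$, (B.3) yields
$$\|\tilde e_{k+1}-(I-D(k))\tilde e_k\|\le Ca(k)\big(\omega^2+\eta^2\lambda^2+\lambda\|\delta_k\|\big).$$
Now $\ell\eta^2\lambda^2=\pi^2/(4\lambda'^2\ell)$ and $\ell\omega^2\le\pi^2\Lambda^2/(4\lambda'^2\ell)$. Summing over $k$, and using contractivity and (B.5), we get
$$\|\Phi(k'',k')\tilde e_{k'}-\tilde e_{k''}\|\le C\Big(\frac1{\lambda'^2\ell}+\lambda^2m\Big).$$
Finally, $\tilde e_{k'}=\mathbf 1\otimes\varphi$ and $\|\tilde e_{k''}-\mathbf 1\otimes\varphi'\|=\|z_{k''}\|\le C\lambda$. This proves (10). ∎
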